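\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\pip}{\pi^+}
\newcommand{\pim}{\pi^-}
\newcommand{\one}{\bm 1^{\top}}

\begin{document}

\title{Short Proofs of the Threshold and Light-Traffic Theorems for Demand Scheduling in Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of two theorems of Jeon, Tong, and Zhao on charging electric vehicles in an energy community under a time-invariant Net Energy Metering tariff. As in their Markov model, arrivals and departures do not depend on charging, every job can be finished on time, and unserved energy is penalized above the retail rate. Their main theorem states that a policy with two thresholds on aggregate renewable generation is optimal. We first remove the prices from the problem: once all jobs are completed, minimizing the bill amounts to minimizing the total energy exchanged with the grid. One identity for the $\ell_1$ distance in a box, applied across households and then across time, proves the theorem in all three scheduling zones at once. No interchange argument or convexity of the value function is needed. Their second theorem states that the Threshold Pricing Rule is asymptotically optimal in light traffic, for an initially empty community of independent, identical households. It follows from the same reduction and the law of large numbers, and it holds for every policy that meets all deadlines.
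\end{abstract}

\section{Introduction}
We revisit the scheduling of electric vehicle (EV) charging in a community of households that share renewable generation and a single utility bill. Under Net Energy Metering (NEM), the community buys energy at a rate $\pip$ and sells it at a lower rate $\pim$. Each EV has a demand, a deadline, and a charging limit. Minimizing the expected cost is a stochastic dynamic program whose dimension grows with the community.

Jeon, Tong, and Zhao \cite{JTZ} found the structure of its solution. Their Theorem~1 divides aggregate generation into three zones. When generation is low, each EV takes the least that its deadline allows. When it is high, each EV takes the most that it can. In between, total charging equals generation. From these zones they derive the Threshold Pricing Rule (TPR), and their Theorem~2 shows that its loss per household vanishes in a large, lightly loaded community.

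This paper proves both theorems from one observation. The NEM payment for a net consumption $z$ is
\begin{equation}\label{eq:split}
P_{\bm\pi}(z)=\bar\pi z+\tfrac{\Delta}{2}|z|=\pim z+\Delta[z]_+,
\end{equation}
where $\bar\pi:=(\pip+\pim)/2$, $\Delta:=\pip-\pim>0$, and $[z]_+:=\max\{z,0\}$. If every job is completed, the linear terms add up to a quantity that no scheduler can change. What remains is the total imbalance $\sum_t|z_t|$, and the three zones describe a single rule: \emph{make the current imbalance as small as the deadlines and charging limits permit}.

\subsection{Related works}
We know of two proofs of the threshold theorem. The original \cite[App.~A]{JTZ} is an interchange argument. It treats the zones separately, moving small amounts of charge between the present and later intervals, and iterates over households and over time. The sequel \cite[App.~A]{JTZ2}, which also allows price-elastic loads, uses backward induction. It carries four properties of the value function: concavity, a lower slope bound, an upper slope bound, and a bound at states where a deadline can no longer be met.

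The second proof is the closest to ours. We also use backward induction, and the Lipschitz property that we carry is a centered form of its two slope bounds. The simplification is that this property and the threshold structure both become instances of one identity, while the other two properties are not needed.

The single-household case is the procrastination policy of \cite{CDC,Joint}. Three-zone community prices appear in \cite{AT}. For a single storage device, greedy reduction of the imbalance is known to be optimal; see \cite{SuElGamal} and \cite[Prop.~IV.2]{BKP}. Our passage from a Lipschitz bound to an optimal action is an instance of Clarke's exact penalty principle \cite[Prop.~2.4.3]{Clarke}, and we verify it directly.

Three ideas are taken from \cite{JTZ} itself: completing a job is cheaper than paying its penalty, charger occupancy can be bounded by independent coin flips, and the linear tariff $\pim z$ bounds the cost from below. The last is used there for the price-elastic model \cite[App.~B]{JTZ}. We prove what we need of each. No result of \cite{JTZ} or \cite{JTZ2} is assumed.

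\subsection{Summary of results and contributions}
All results are for the model of Sec.~\ref{sec:model}, with constant rates, feasible jobs, and a marginal penalty above $\pip$.

\subsubsection{A One-Identity Proof of the Threshold Structure}
We prove \cite[Thm.~1]{JTZ}, including the existence of an optimal Markov policy (Theorem~\ref{thm:threshold}). Since prices disappear at the first step, one policy is optimal for all such tariffs and penalties. The response of a price-taking household to TPR is the case of a one-member community (Proposition~\ref{prop:response}). The same proof gives the threshold theorem of \cite{JTZ2} for concave utilities (Proposition~\ref{prop:elastic}).

\subsubsection{A Direct Proof of Asymptotic Optimality}
The proof of \cite[Thm.~2]{JTZ} estimates zone probabilities under two policies, computes their limiting costs, and couples their trajectories. We replace these steps by one inequality that makes no reference to the optimal policy. For an initially empty, homogeneous community in light traffic, it covers every policy that meets all deadlines (Theorem~\ref{thm:light}). The gap is exponentially small if the traffic condition is strict and net generation is bounded below.

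\begin{table}[t]
\caption{Notations for major variables}
\label{tab:notation}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$c_{i,t},\ \bar c$ & Energy charged and its limit per interval\\
$d_{i,t},\ \tau_{i,t}$ & Demand and number of intervals left\\
$\ell_{i,t}$ & Charging capacity left after interval $t$\\
$m_{i,t},\ M_{i,t}$ & Least and greatest charge that meet the deadline\\
$g_t,\ z_t$ & Aggregate net generation and net consumption\\
$\bm e_t,\ \bm a_t$ & Exogenous state and newly arrived demands\\
$\bar\pi,\ \Delta$ & Midpoint and difference of the NEM rates\\
$J,\ V^N$ & Realized cost and optimal expected cost\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec:model}
We use the model of \cite{JTZ}, with households $i=1,\ldots,N$ and intervals $t=1,\ldots,T$. Table~\ref{tab:notation} lists the main symbols. Vectors are in boldface, vector inequalities are coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm.

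\subsection{Household demand and energy resources}
Each household has one charger. A job that arrives at an idle charger at the start of interval $t$ has a demand $D_i\ge0$ and a duration $1\le T_i\le T-t+1$. As in \cite[App.~A]{JTZ}, the EV stays for exactly $T_i$ intervals, however it is charged. We write $d_{i,t}$ for its remaining demand and $\tau_{i,t}$ for its remaining number of intervals, including interval $t$. Both are zero at an idle charger. A charge $c_{i,t}\in[0,\min\{d_{i,t},\bar c\}]$ reduces the demand by $c_{i,t}$.

The net generation $g_{i,t}$ is the renewable output $r_{i,t}$ less the non-deferrable load. It is integrable and may be negative. Put $g_t:=\sum_i g_{i,t}$ and $z_t:=\one\bm c_t-g_t$.

\subsection{States, policies, and costs}
Let $\bm e_t$ collect $\bm\tau_t$, the renewable outputs, and the non-deferrable loads. Let $\bm a_t$ be the vector of demands that arrive in interval $t$, where jobs present at $t=1$ count as arrivals. The process $(\bm e_t,\bm a_t)$ is unaffected by charging. Given the past, $(\bm e_{t+1},\bm a_{t+1})$ is drawn from a Borel kernel that depends only on $t$ and $\bm e_t$. The Bernoulli arrivals and Markov generation and loads of \cite{JTZ} have these properties. The state is $\bm x_t:=(\bm d_t,\bm e_t)$.

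A \emph{policy} $\nu$ chooses $\bm c_t$ as a Borel function of $(\bm e_k,\bm a_k)_{k\le t}$. It is \emph{Markov} if $\bm c_t$ depends only on $t$ and $\bm x_t$. If job $j$ departs with unserved demand $u_j$, the realized cost is
\[
J(\nu):=\sum_{t=1}^T P_{\bm\pi}(z_t)+\sum_j q(u_j),
\]
where $P_{\bm\pi}$ is given by \eqref{eq:split} and $q$ is a penalty function. We normalize $q(0)=0$, which shifts all costs equally.

\subsection{Model assumptions}
\begin{enumerate}[label=A\arabic*)]
\item The penalty $q$ is convex, and $q'(0)>\pip$.
\item Every job is feasible on arrival: $D_i\le T_i\bar c$.
\item Households report truthfully and minimize their own expected costs, taking the community price process as exogenous.
\end{enumerate}
These are assumed in \cite{JTZ} under the same labels. Only the statements about TPR use A3.

\section{Optimal Centralized Scheduling}\label{sec:central}
\subsection{Centralized scheduling problem}
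The centralized optimum is $V^N:=\inf_\nu\E J(\nu)$. Call a policy \emph{completing} if it leaves no demand unserved. After interval $t$, charger $i$ can still deliver $\ell_{i,t}:=[\tau_{i,t}-1]_+\bar c$ to its current job. A policy is therefore completing exactly when it always splits $d_{i,t}$ into a present part and a deferred part with
\begin{equation}\label{eq:rect}
(c_{i,t},\ d_{i,t}-c_{i,t})\in[0,\bar c]\times[0,\ell_{i,t}].
\end{equation}
Equivalently, $m_{i,t}\le c_{i,t}\le M_{i,t}$, where
\[
m_{i,t}:=[d_{i,t}-\ell_{i,t}]_+,\qquad M_{i,t}:=\min\{d_{i,t},\bar c\}.
\]
The two thresholds are $m_t:=\sum_i m_{i,t}$ and $M_t:=\sum_i M_{i,t}$.

\subsection{Optimal threshold structure}
\begin{theorem}[Optimal threshold policy]\label{thm:threshold}
Under A1--A2, $V^N$ is attained by a completing Markov policy of the form
\begin{equation}\label{eq:threshold}
c^*_{i,t}=
\begin{cases}
m_{i,t}, & g_t\le m_t,\\
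\rho_{i,t}(\bm x_t), & m_t<g_t\le M_t,\\
M_{i,t}, & M_t<g_t,
\end{cases}
\end{equation}
where $\sum_i\rho_{i,t}(\bm x_t)=g_t$. The same policy can be used for all $\pip>\pim$ and all $q$ that satisfy A1.
\end{theorem}

The first assertion is \cite[Thm.~1]{JTZ}. As in the proof given there, the optimal policy is not claimed to be unique. If $g_t=0$ for all $t$, for example, every completing policy is optimal.

The proof is given in Appendix~\ref{app}. Its idea is to push a completing action toward the appropriate corner of the box $\prod_i[m_{i,t},M_{i,t}]$, stopping early if the community becomes balanced. The endpoint has the form \eqref{eq:threshold}. Each kWh moved removes exactly one kWh of present imbalance and adds at most one kWh of future imbalance. The bound on the future comes from making the same move in the rectangles \eqref{eq:rect}.

\section{Threshold Pricing Rule and Properties}\label{sec:tpr}
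\subsection{Threshold Pricing Rule (TPR)}
The rule of \cite{JTZ} announces a buying and a selling rate,
\[
\bm\psi_t=
\begin{cases}
\bm\pi^+:=(\pip,\pip), & g_t\le m_t,\\
\bm\pi:=(\pip,\pim), & m_t<g_t\le M_t,\\
\bm\pi^-:=(\pim,\pim), & M_t<g_t.
\end{cases}
\]
Household $i$ bears its own penalties and pays $P_{\bm\psi_t}(c_{i,t}-g_{i,t})$, the NEM payment at these rates.

\subsection{Optimal household response to TPR}
Let $\tilde g_{i,t}$ equal $0$, $g_{i,t}$, or $\bar c$ when $\bm\psi_t$ is $\bm\pi^+$, $\bm\pi$, or $\bm\pi^-$, respectively. The household has the same incentives as a stand-alone NEM customer with generation $\tilde g_{i,t}$. Thus \cite[Prop.~1]{JTZ} needs no interchange argument of its own.

\begin{proposition}[Household response]\label{prop:response}
Under A1--A3, the response
\begin{equation}\label{eq:response}
c_{i,t}=\min\{\max\{\tilde g_{i,t},m_{i,t}\},M_{i,t}\}
\end{equation}
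to TPR is optimal and completing. Every optimal response completes all jobs almost surely.
\end{proposition}

We write $V^{N,\mathrm{TPR}}$ for the expected community cost when all households respond optimally.

\subsection{Asymptotic Optimality}
\subsubsection{The asymptotic regime}
The regime is that of \cite[Thm.~2]{JTZ} and its proof. The horizon is fixed, durations are at most $\bar T$, and the chargers are empty before the first interval. An idle charger $i$ receives a job in interval $t$ when $\xi_{i,t}=1$. The coins $\xi_{i,t}$ are i.i.d.\ Bernoulli$(\alpha)$ and independent of net generation. For each $t$, the $g_{i,t}$ are i.i.d.\ across households. Their law has mean $\theta_g$ and depends on neither $t$ nor $N$. Put
\[
\beta:=1-(1-\alpha)^{\bar T}\le\alpha\bar T.
\]

\subsubsection{Asymptotic optimality of completing policies}
Let
\[
G_N:=\sup_{\nu\text{ completing}}\E J(\nu)-V^N\ \ge 0.
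\]

\begin{theorem}[Asymptotic optimality in light traffic]\label{thm:light}
Assume A1--A2 and the regime above. If $\bar c\beta\le\theta_g$, then $G_N/N\to0$. In particular, if A3 holds and $\alpha\le\theta_g/(\bar c\bar T)$, then
\[
\lim_{N\to\infty}\frac1N\big(V^{N,\mathrm{TPR}}-V^N\big)=0.
\]
If $\bar c\beta<\theta_g$ and $g_{i,t}$ is bounded below, then $G_N\le C\kappa^N$ for constants $C$ and $\kappa<1$ that do not depend on $N$.
\end{theorem}

This contains \cite[Thm.~2]{JTZ}, which assumes $\alpha<\theta_g/(\bar c\bar T)$. The proof in Appendix~\ref{app} shows that a completing policy loses at most $\Delta$ per imported kWh. In light traffic, expected imports are $o(N)$ even if every connected EV charges at full rate. Asymptotic optimality in this regime therefore does not distinguish TPR from other ways of meeting the deadlines. The last assertion establishes, under its hypotheses, the exponential decay that the simulations in \cite{JTZ} suggested.

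\section{Price-Elastic Non-Deferrable Demand}\label{sec:elastic}
Following \cite{JTZ2}, now let the non-deferrable load $p_{i,t}\ge0$ be a decision with a concave, differentiable utility $U_{i,t}$. The exogenous state is $\bm e_t=(\bm\tau_t,\bm r_t)$, the total $r_t:=\sum_i r_{i,t}$ is integrable, and $z_t=\one(\bm p_t+\bm c_t)-r_t$. The objective is to minimize the expectation of $J-\sum_{i,t}U_{i,t}(p_{i,t})$. As in \cite{JTZ2}, assume that there are levels $0\le p^+_{i,t}\le p^-_{i,t}$ with $U_{i,t}'(p^\pm_{i,t})=\pi^\pm$.

\begin{proposition}[Joint threshold policy {\cite[Thm.~1]{JTZ2}}]\label{prop:elastic}
In this setting, under A1--A2, some optimal policy is Markov and completing and has the following form. If $r_t\le\sum_i p^+_{i,t}+m_t$, every household takes $(p^+_{i,t},m_{i,t})$. If $r_t>\sum_i p^-_{i,t}+M_t$, every household takes $(p^-_{i,t},M_{i,t})$. Otherwise $z_t=0$.
\end{proposition}

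In the proof, the elastic loads simply add $N$ coordinates to the box of actions.

\section{Conclusions}
With constant NEM rates and A1--A2, scheduling deferrable demand is the problem of minimizing total imbalance. The threshold policy minimizes the present imbalance, and it is optimal because the cost-to-go is $1$-Lipschitz in the remaining demand. In the light-traffic regime, a bound on imports suffices for asymptotic optimality. The reduction relies on constant rates, and it does not compute the allocation $\bm\rho_t$ in the middle zone.

\appendices
\section{Proof of Theorems}\label{app}
The first lemma removes the penalties and prices. The second is the identity that drives the proof of Theorem~\ref{thm:threshold}. Let $Z:=\sum_t(\one\bm a_t-g_t)$, which does not depend on the policy.

\begin{lemma}[Reduction to imbalance]\label{lem:reduce}
Assume A1--A2. For every policy $\nu$ there is a completing policy that costs no more on any sample path, and strictly less where $\nu$ leaves demand unserved. Every completing policy satisfies
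\begin{equation}\label{eq:cost}
J=\bar\pi Z+\frac\Delta2\sum_t|z_t|=\pim Z+\Delta\sum_t[z_t]_+.
\end{equation}
\end{lemma}
\begin{proof}
For each job, copy $\nu$ until it first charges less than $m_{i,t}$. Charge $m_{i,t}$ in that interval and $\bar c$ in each remaining one. This uses no future information, is feasible by A2, and completes the job. It never charges less than $\nu$ and gives job $j$ exactly $u_j$ more in total. The bill thus rises by at most $\pip\sum_j u_j$, while penalties of at least $q'(0)\sum_j u_j$ disappear. Now use A1. For \eqref{eq:cost}, sum \eqref{eq:split} and note that completion gives $\sum_t z_t=Z$.
\end{proof}

Let $\bm v$ lie in a box $[\underline{\bm v},\overline{\bm v}]$, and let $s\in\mathbb R$. To \emph{slide $\bm v$ toward the sum $s$}, move it along the segment to $\underline{\bm v}$ if $\one\bm v>s$, and to $\overline{\bm v}$ otherwise. Stop as soon as the coordinates sum to $s$ or the corner is reached.

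\begin{lemma}[Sliding identity]\label{lem:slide}
The endpoint $\bm v'$ equals $\underline{\bm v}$ if $s\le\one\underline{\bm v}$, equals $\overline{\bm v}$ if $s\ge\one\overline{\bm v}$, and has sum $s$ if $\one\underline{\bm v}\le s\le\one\overline{\bm v}$. Moreover,
\begin{equation}\label{eq:slide}
|\one\bm v'-s|+\|\bm v'-\bm v\|=|\one\bm v-s|.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from the stopping rule. All coordinates move in the same direction, so $\|\bm v'-\bm v\|$ is the distance traveled by their sum. That sum moves toward $s$ and does not pass it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
By Lemma~\ref{lem:reduce}, it suffices to minimize $\E\sum_t(|z_t|-|g_t|)$ over completing policies. This problem involves none of $\pip$, $\pim$, and $q$. The exogenous term $|g_t|$ is subtracted only to make the stage cost bounded.

Completing policies visit only \emph{feasible} states, those with $\bm 0\le\bm d\le\bar c\,\bm\tau$. On these states, put $F_{T+1}:=0$ and
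\[
F_t(\bm d,\bm e):=\min_{\bm m\le\bm c\le\bm M}Q(\bm c)-|g|,
\]
where $\bm m$, $\bm M$, $\bm\ell$, and $g$ are determined by $(\bm d,\bm e)$, and
\begin{align*}
Q(\bm c)&:=|\one\bm c-g|+W(\bm d-\bm c),\\
W(\bm y)&:=\E\big[F_{t+1}(\bm y+\bm a_{t+1},\bm e_{t+1})\mid\bm e_t=\bm e\big].
\end{align*}
Here $\bm 0\le\bm y\le\bm\ell$, so the next state is feasible by A2.

We show by backward induction that $F_t$ is $1$-Lipschitz in $\bm d$. Suppose that $F_{t+1}$ is. Then so is $W$, because the law of $(\bm a_{t+1},\bm e_{t+1})$ does not depend on $\bm y$. In particular, $Q$ is continuous and has a minimizer $\bm c$.

\emph{Step 1 (Slide across households).} In the box $[\bm m,\bm M]$, slide $\bm c$ toward the sum $g$. By Lemma~\ref{lem:slide}, the endpoint $\bm c^*$ has the form \eqref{eq:threshold}, and
\[
Q(\bm c^*)\le|\one\bm c^*-g|+\|\bm c^*-\bm c\|+W(\bm d-\bm c)=Q(\bm c).
\]
Thus $\bm c^*$ is also a minimizer.

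\emph{Step 2 (Slide across time).} Let $(\bm d',\bm e)$ be another feasible state, and put $\bm y:=\bm d-\bm c$. In each rectangle \eqref{eq:rect}, slide $(c_i,y_i)$ toward the sum $d_i'$. Since $0\le d_i'\le\bar c+\ell_i$, the endpoint $(c_i',y_i')$ has sum $d_i'$, so $\bm c'$ is a completing action at $\bm d'$. Using this action and then \eqref{eq:slide},
\begin{align*}
F_t(\bm d',\bm e)-F_t(\bm d,\bm e)&\le\|\bm c'-\bm c\|+\|\bm y'-\bm y\|\\
&=\|\bm d'-\bm d\|.
\end{align*}
As $\bm d$ and $\bm d'$ are arbitrary, the induction is complete.\footnote{Measurability follows in the same induction. If $f(x,\bm\eta)$ is Borel in $x$ and continuous in $\bm\eta\in[0,1]^n$, then its minimum over $\bm\eta$ is Borel and is attained by a Borel function of $x$ \cite[Thm.~18.19]{AB}. Apply this with $c_i=m_i+\eta_i(M_i-m_i)$. The slide is Borel as well: if $\bm w\ne\bm v$ is the chosen corner, then $\bm v'=\bm v+\min\{1,|\one\bm v-s|/\|\bm w-\bm v\|\}(\bm w-\bm v)$. Hence $F_t$ is bounded and Borel, and $\bm c^*$ is a Borel function of the state.}

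By the definition of $F_t$, every completing policy satisfies
\[
\E F_t(\bm x_t)\le\E\big[|z_t|-|g_t|\big]+\E F_{t+1}(\bm x_{t+1}),
\]
with equality for the Markov policy that plays $\bm c^*$. Summing over $t$ shows that this policy is optimal. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:response}}
By A3, we may fix a realization of prices, generation, and arrivals. For $c\in[0,\bar c]$ we have $P_{\bm\pi}(c)=\pip c$ and $P_{\bm\pi}(c-\bar c)=\pim(c-\bar c)$. Hence $P_{\bm\psi_t}(c-g_{i,t})-P_{\bm\pi}(c-\tilde g_{i,t})$ does not depend on $c$. Up to a constant, the household faces a deterministic centralized problem with $N=1$ and generation $\tilde g_{i,t}$.

For $N=1$, the policy \eqref{eq:threshold} is \eqref{eq:response}. This response uses only current information and is optimal on every realization, so it is optimal in expectation. Any other optimal response must then be optimal on almost every realization. By the strict inequality in Lemma~\ref{lem:reduce}, it completes all jobs almost surely. \hfill$\square$

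\subsection{Proof of Theorem~\ref{thm:light}}
Lemma~\ref{lem:reduce} gives $V^N\ge\pim\E Z$. By \eqref{eq:cost}, every completing policy therefore satisfies
\[
\E J-V^N\le\Delta\sum_t\E[z_t]_+.
\]
Let $b_{i,t}:=\max\{\xi_{i,k}:t-\bar T<k\le t\}$, adding unused independent coins for $k\le0$. Charger $i$ is idle unless $b_{i,t}=1$, so
\[
z_t\le\sum_{i=1}^N(\bar c\,b_{i,t}-g_{i,t}).
\]
For every $t$, the right side has the law of a sum $S_N$ of $N$ independent copies of $Y:=\bar c\,b_{1,1}-g_{1,1}$. Hence
\begin{equation}\label{eq:gap}
G_N\le\Delta\,T\,\E[S_N]_+.
\end{equation}
By the law of large numbers for integrable i.i.d.\ variables, $S_N/N$ converges in $L^1$ to $\E Y=\bar c\beta-\theta_g\le0$. Thus $G_N/N\to0$. The assertion on TPR follows from Proposition~\ref{prop:response} and $\beta\le\alpha\bar T$.

For the rate, suppose that $\E Y<0$ and that $g_{1,1}$ is bounded below, so that $Y$ is bounded above. Monotone convergence gives $(\E e^{\lambda Y}-1)/\lambda\to\E Y$ as $\lambda\downarrow0$. Hence $\kappa:=\E e^{\lambda Y}<1$ for some $\lambda>0$. Since $[x]_+\le e^{\lambda x}/\lambda$, \eqref{eq:gap} gives $G_N\le(\Delta T/\lambda)\kappa^N$. \hfill$\square$

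\subsection{Proof of Proposition~\ref{prop:elastic}}
The slopes of $P_{\bm\pi}$ lie in $[\pim,\pip]$, while $U_{i,t}'\ge\pip$ below $p^+_{i,t}$ and $U_{i,t}'\le\pim$ above $p^-_{i,t}$. Clipping $\bm p_t$ to $[\bm p_t^+,\bm p_t^-]$ therefore does not increase the objective. Lemma~\ref{lem:reduce} changes only the charging, so it applies with $g_t=r_t-\one\bm p_t$.

For completing policies, up to a term independent of the policy and the factor $\Delta/2$, the objective is then $\sum_t(|z_t|+h_t(\bm p_t))$, where
\[
h_t(\bm p):=\frac2\Delta\sum_i\big(\bar\pi p_i-U_{i,t}(p_i)\big).
\]
On $[\bm p_t^+,\bm p_t^-]$ we have $|\bar\pi-U_{i,t}'|\le\Delta/2$, so $h_t$ is $1$-Lipschitz. Repeat the proof of Theorem~\ref{thm:threshold} with $r$ in place of $g$ and with
\[
Q(\bm p,\bm c):=|\one(\bm p+\bm c)-r|+h_t(\bm p)+W(\bm d-\bm c),
\]
minimized over $[\bm p_t^+,\bm p_t^-]\times[\bm m,\bm M]$. The last two terms together are $1$-Lipschitz in $(\bm p,\bm c)$. Step~1 in this larger box thus yields a minimizer of the stated form. Step~2 is unchanged, with $\bm p$ held fixed. \hfill$\square$

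\end{document}
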